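# SyncCert: An Optimal Reduction from Addition and Deletion Attacks to Modification Attacks for Multi-modal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-modal model for audio and video relies on its input streams being synchronized. Adding or deleting one frame shifts every later frame, so certificates against modified frames do not cover such attacks. The model-agnostic certificates that do cover them discard most frames and all positions. We propose SyncCert, which turns *any* certified defense against modification into a certified defense against addition, deletion and modification. It keeps every frame and inserts an $\eta$ fraction of blanks at random. Suppose the streams have length $n$, modality $i$ suffers $r_i$ edits, and $r=\sum_i r_i$. After padding, the attack amounts to $O(\eta^{-1}r\log^{3/2}r)$ modifications, and the modalities stay synchronized to within $O((\sum_i r_i^2)^{1/2}\log n)$ frames. We prove that both bounds are optimal up to constant factors, for large alphabets and budgets polynomially smaller than $n$. The lower bounds cover schemes that read the content, process the modalities jointly, drop or alter some frames, and fail with probability 0.9.

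## 1. Introduction

Multi-modal models combine several streams, such as the image frames and audio frames of a clip, and an attacker may perturb all of them at once. MMCert [1] gave the first certified defense for this setting. It sub-samples $k_i$ elements from modality $i$, takes a majority vote, and certifies the vote against $r_i$ modified, added or deleted elements per modality. In its experiments, modification is the strongest of the three attacks.

For time series, this comparison rests on an assumption: an element that survives the attack must look the same to the base model as before. That holds when elements carry trusted time stamps or none at all. It fails when the base model sees each frame at its position in the received stream. For example, take the stream $0101\cdots$ and a base model that outputs the parity of position plus value for its first sampled frame. The vote is unanimous, and deleting the first frame makes it unanimous for the other label.

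One can hide the positions, as deletion smoothing [2] does, but timing is then lost. Certifying $r$ edits allows only $k=O(n/r)$ of the $n$ frames to be kept. The position of the median kept frame then has standard deviation of order $n/\sqrt k=\Omega(\sqrt{nr})$. This approach also gives no way to use other defenses against modification, such as discrete smoothing [4], partition ensembles [5] and exact verifiers [6]. We therefore ask whether additions and deletions can be reduced to modifications for every defense while the modalities stay synchronized, and at what price.

**Our work.** We determine the price up to constant factors. SyncCert splits each stream recursively and divides a supply of blanks between the two parts of each split, with a small random imbalance. Imbalances at fine scales let an edit be absorbed by moving a few nearby frames. Imbalances at coarse scales hide the shift that the edit causes further away.

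We then show that no scheme does better. For a random input, the attacked input is also random and reveals nothing about where the attack took place. The output of any scheme must therefore look typical at the attacked places, both before and after the attack. A martingale inequality turns this into a lower bound on the number of modifications. The discrete Hilbert transform turns it into a lower bound on the synchronization error.

Our contributions are as follows:

- We give a linear-time reduction that works with any certified defense against modification. Its loss in the budget does not depend on the stream length (Theorem 1).
- We prove that its loss $\eta^{-1}\log^{3/2}r$ is optimal (Theorem 2).
- We prove that its synchronization error is optimal, including the way the budgets of different modalities combine (Theorem 3).

## 2. Background and Related Work

### 2.1. Existing Certified Defenses

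Randomized smoothing [7] and randomized ablation [3] certify a vote over noisy copies of the input. MMCert [1] extends ablation to per-modality budgets, and Delattre et al. [8] combine discrete and continuous noise. For edit distance, RS-Del [2] deletes elements independently, and Abad Rocamora et al. [9] bound the Lipschitz constants of convolutional classifiers. None of these works converts an arbitrary certificate against modification into a certificate against edits.

### 2.2. Embeddings, List Labeling and Continual Counting

Chakraborty, Goldenberg and Koucký [10] map edit distance $r$ to Hamming distance $O(r^2)$ with constant probability, and triple the length. For permutations, Charikar et al. [11] obtain logarithmic expected distortion. For general strings, the least distortion into $\ell_1$ is $\exp(\Theta(\sqrt{\log n\log\log n}))$, by [12] and the recent preprint [13]. Certification escapes this barrier because it needs only a coupling for each pair of inputs.

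The closest work is the history-independent list labeling of Bender et al. [14], which builds on [15]. They keep $n$ ordered items in $(1+\eta)n$ slots with $O(\eta^{-1}\log^{3/2}n)$ expected moves per update. Read as a coupling, this already reduces $r$ edits to $O(\eta^{-1}r\log^{3/2}n)$ modifications. However, its first pivot alone is uncertain by about $\eta n/\sqrt{\log n}$ positions. Their matching lower bound concerns expected cost and layouts whose law depends only on the number of items.

We take two ideas from [14, 15]: random pivots, and imbalances of relative size $1/\sqrt H$ over $H$ scales. The second is the source of the exponent $3/2$. The synchronization guarantee, the removal of $n$, and the lower bounds for arbitrary schemes are new here.

Our noise at coarse scales adapts the tree mechanism for private continual counting [16, 17], whose root-mean-square error is known to be logarithmic at best [18]. Testing prefix sums against the Hilbert kernel is classical [19].

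## 3. Problem Formulation

### 3.1. Threat Model

An input is $\mathbf M=(\mathbf m_1,\dots,\mathbf m_T)$, where $\mathbf m_i\in\Sigma^{n_i}$ is a stream of $n_i\ge2$ *frames* from a finite alphabet $\Sigma$.

**Attacker's goal and knowledge.** The attacker wants to change the prediction. It knows the whole defense except the random numbers drawn at prediction time.

**Attacker's capabilities.** The attacker applies up to $r_i$ additions, deletions and modifications to modality $i$, in any mixture. The received stream is cropped or filled at its end to length $n_i$. It then shares a subsequence of length $n_i-r_i$ with $\mathbf m_i$. For integer budgets $\mathbf R=(r_1,\dots,r_T)$, let $\mathcal S(\mathbf M,\mathbf R)$ be the set of all inputs with this property in every modality. We write $r=\sum_i r_i\ge1$ and $\|\mathbf R\|_2=(\sum_i r_i^2)^{1/2}$.

### 3.2. Reductions to Modification Attacks

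A *scheme* $E$ is any randomized map from inputs to tuples $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_T)$. Here $\mathbf z_i$ is an array with a fixed number $N_i$ of *slots*, each holding a symbol of $\Sigma$ or a blank. We write $d_H$ for the number of slots in which two arrays, or two tuples, differ.

**Definition 1.** $E$ is an $(\mathbf R,h,\delta)$-*reduction* if, for all $\mathbf M$ and all $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$, some coupling of $\mathbf Z\sim E(\mathbf M)$ and $\mathbf Z'\sim E(\mathbf M')$ has $\Pr[d_H(\mathbf Z,\mathbf Z')>h]\le\delta$.

Two quantities measure how much a scheme disturbs its input. When the frames of a stream are distinct, the *slot of a frame* is the first slot that displays it, if there is one.

**Definition 2.** $E$ has *slack* $\eta$ if $\mathbf z_i$ is always within edit distance $\eta n_i$ of $\mathbf m_i$.

**Definition 3.** Suppose all streams have length $n$. Frame $j$ of one modality is $\sigma$-*aligned* with another modality if it has the same slot as a frame $j'$ of that modality with $|j-j'|\le\sigma$. $E$ has *lag* $\sigma$ if, for every input with distinct frames in each stream and every ordered pair of modalities, the expected fraction of $\sigma$-aligned frames is at least $0.95$.

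Definition 1 captures what certification needs. Given a base classifier $g$ on arrays, let $G(\mathbf M)=\arg\max_l\Pr[g(E(\mathbf M))=l]$. Let $p_A(\mathbf M)$ be the probability that $g$ predicts $A$ at every point within $h$ modifications of $E(\mathbf M)$.

**Proposition 1.**

1. *If $E$ is an $(\mathbf R,h,\delta)$-reduction and $p_A(\mathbf M)>\frac12+\delta$, then $G(\mathbf M')=A$ for all $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$.*
2. *If $E$ is not an $(\mathbf R,2h,0.9)$-reduction, there are $g$, $\mathbf M$ and $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$ with $p_0(\mathbf M)>0.9$ and $p_1(\mathbf M')>0.9$.*

*Proof.* For part 1, the coupling gives $\Pr[g(\mathbf Z')=A]\ge p_A(\mathbf M)-\delta>\frac12$. For part 2, Strassen's theorem [20] states that
$$\min_{\text{couplings}}\Pr[d_H(\mathbf Z,\mathbf Z')>2h]=\max_{\mathcal A}\big(\Pr[\mathbf Z\in\mathcal A]-\Pr[d_H(\mathbf Z',\mathcal A)\le2h]\big).$$
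Take a pair of inputs for which this exceeds $0.9$, and a maximizing set $\mathcal A$. Let $g$ be $0$ within distance $h$ of $\mathcal A$ and $1$ elsewhere. ∎

In the second case no aggregation rule can certify label $A$ whenever $p_A>0.9$, because it would have to give $\mathbf M'$ both labels.

## 4. Our Design

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute unless stated otherwise.

### 4.1. Cascade Padding

SyncCert pads the modalities independently. Consider a stream of length $n$, a slack $\eta\in(0,1]$ and a noise level $s\ge2$. Set
$$H=\log_2s,\qquad K=\log_2n,\qquad \epsilon_0=\frac1{6\sqrt H},\qquad W=\frac{s}{\eta\epsilon_0},$$
$$\epsilon(q)=\epsilon_0\min\big\{1,\ \sqrt{W/q},\ \sqrt K\,W/q\big\}.$$

A *node* is an interval of $q$ frames together with a real *blank mass* $b>0$. The root has all $n$ frames and mass $\eta n$. Every node with $q\ge2$ is split in three steps, with fresh randomness.

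- **Step 1.** Draw an integer $a$ uniformly from $[q/3,2q/3]$.
- **Step 2.** Draw $\xi\in[-1,1]$ with density $\cos^2(\pi\xi/2)$.
- **Step 3.** Give the left child the first $a$ frames and mass $b\,(a/q+\epsilon(q)\xi)$. Give the right child the remaining frames and mass.

All masses are positive because $\epsilon(q)\le1/6$. Let $b_j$ be the mass of the leaf that holds frame $j$. We place frame $j$ in slot
$$w(j)=j+\Big\lfloor\sum_{j'<j}b_{j'}\Big\rfloor$$
of an array of length $n+\lfloor\eta n\rfloor$, and leave the other slots blank. This takes $O(n)$ random draws and arithmetic operations. The scheme has slack $\eta$, and removing the blanks recovers the input.

### 4.2. Certify Multi-modal Classification

**Theorem 1 (Guarantee of SyncCert).** *Pad modality $i$ with slack $\eta\in(0,1]$ and noise level $s_i\ge2$.*

*(a) Every frame $j$ of modality $i$ satisfies $\mathbb E\,(w_i(j)-(1+\eta)j)^2\le Cs_i^2\log^2n_i$.*

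*(b) For every $\mathbf R$, $\mathbf M$ and $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$, there are a coupling of the padded inputs and an event $F$ such that*
$$\Pr[F]\le\delta_0:=C\Big(\sum_i\frac{r_i^2}{s_i^2}\Big)^{1/2},\qquad \mathbb E\big[d_H(\mathbf z_i,\mathbf z_i')\mathbf 1_{F^c}\big]\le D_i:=\frac{C\,r_i\log^{3/2}s_i}{\eta}\quad\text{for all }i.$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *Let $\delta\in(0,1)$. With a suitable common noise level, SyncCert is an $(\mathbf R,h,\delta)$-reduction with $h=O(\delta^{-1}\eta^{-1}r\log^{3/2}(2r/\delta))$. If all streams have length $n$ and $\eta\le1/100$, it also has lag $O(\delta^{-1}\|\mathbf R\|_2\log n)$.*

*Proof.* Take $s=\Theta(\|\mathbf R\|_2/\delta)$ so that $\delta_0\le\delta/2$, and apply Markov's inequality to part (b). By part (a), for some $\sigma=O(s\log n)$ each frame $j$ lies within $\sigma/2$ of $(1+\eta)j$ with probability at least $0.99$. Two such frames in the same slot have indices within $\sigma$. At most $\eta n$ frames face a blank in the other array. So the expected fraction of unaligned frames is at most $0.02+\eta$. ∎

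**Computing the certificate.** We draw independent paddings of the test input and run the base defense on each. The Clopper–Pearson bound on the fraction certified with label $A$ is a lower confidence bound on $p_A$, and Proposition 1 applies. If the base defense certifies a separate budget $h_i$ for each modality, the same argument works with $\delta=\delta_0+\sum_iD_i/h_i$.

**Sub-sampling with positions.** Suppose that, after padding, we sample $k_i$ of the $N_i$ slots as in [1] and show them to the base model with their positions. Sample the same slots on both sides of the coupling. Every label probability then changes by at most $\delta_0+\sum_ik_iD_i/N_i$ under attack. The vote is certified whenever its margin exceeds twice this quantity.

## 5. Evaluation

We evaluate SyncCert against the best possible scheme. In this section all streams have length $n$, and $|\Sigma|\ge n$.

### 5.1. Number of Modifications

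**Theorem 2.** *Let $T\ge1$ and $\eta\le1/100$, and suppose that $\mu=\min\{r,\eta^2n/r\}$ exceeds an absolute constant. Every $(\mathbf R,h,0.9)$-reduction with slack $\eta$ has*
$$h\ge c\,\eta^{-1}r\log^{3/2}\mu .$$

*Proof.* See Appendix B. ∎

### 5.2. Synchronization

**Theorem 3.** *Let $T\ge2$, and suppose that $\nu=n/(\sqrt T(h+r))$ exceeds an absolute constant. If an $(\mathbf R,h,0.9)$-reduction has lag $\sigma$, then, whatever its slack,*
$$\sigma\ge c\,\|\mathbf R\|_2\log\nu .$$

*Proof.* See Appendix C. ∎

The factor $\delta^{-1}$ in the lag of Corollary 1 is also necessary. An attack with budget $k\mathbf R$ is a chain of $k$ attacks with budget $\mathbf R$. Composing the couplings shows that an $(\mathbf R,h,\delta)$-reduction is a $(k\mathbf R,kh,k\delta)$-reduction. For $\delta\le0.9$ and $k=\lfloor0.9/\delta\rfloor$, Theorem 3 gives $\sigma=\Omega(\delta^{-1}\|\mathbf R\|_2\log(\delta\nu))$ whenever $\delta\nu$ is large.

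### 5.3. SyncCert Attains Both Bounds

**Corollary 2.** *Fix $\delta\in(0,0.9]$ and let constants depend on it. Suppose $T\ge2$, $\eta\le1/100$, $r$ is sufficiently large, and $Tr/\eta^2\le n^{0.99}$. The least $h$ for which an $(\mathbf R,h,\delta)$-reduction with slack $\eta$ exists is*
$$\Theta(\eta^{-1}r\log^{3/2}r).$$
*SyncCert attains this order with lag $O(\|\mathbf R\|_2\log n)$. Every $(\mathbf R,h,\delta)$-reduction with $h\le n^{0.999}/\sqrt T$ has lag $\Omega(\|\mathbf R\|_2\log n)$.*

*Proof.* Here $\mu\ge r^{0.01}$ and $\nu\ge n^{0.001}/2$. Combine Corollary 1 with Theorems 2 and 3. ∎

So the two costs do not trade off against each other. Giving up synchronization saves only a constant factor in modifications. Allowing polynomially more modifications, within the stated range, saves only a constant factor in lag.

**Limitations.** Our constants are not optimized, and we have not measured the accuracy of trained models on padded inputs. Theorem 1 holds for every alphabet, but the lower bounds need $\log_2n$ bits per frame. They concern reductions that serve every base defense, so a particular defense may lose less.

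## 6. Conclusion

Every certified defense against modification yields a certified defense against addition and deletion on synchronized streams. The optimal reduction enlarges the budget by a factor $\Theta(\eta^{-1}\log^{3/2}r)$ and has synchronization error $\Theta(\|\mathbf R\|_2\log n)$. One padding scheme, which never looks at the content, attains both.

## A. Proof of Theorem 1

We drop the modality index where possible, so in this appendix $r$ means $r_i$. The *tree* is the outcome of all draws in Step 1. Given the tree, the variables $\xi_v$ are independent. Node sizes shrink by a factor of at least $3/2$ at each step down the tree.

Call a node *large* if $q>W$, *medium* if $1/\eta<q\le W$, and *small* if $q\le1/\eta$. Leaves are small. A path contains $O(K)$ nodes, of which $O(\log(\eta W))=O(H)$ are medium. The definition of $\epsilon$ gives
$$\eta q\,\epsilon(q)=\begin{cases}s\min\{\sqrt{q/W},\sqrt K\},&q>W,\\ sq/W,&q\le W.\end{cases}\tag{1}$$

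### A.1. Blank Densities

Let $\gamma_v=b_v/(\eta q_v)$.

**Lemma 1.** *If $v$ is large, then $\gamma_v\ge e^{-6}$. If no proper ancestor of $v$ is small, then $\mathbb E[\gamma_v^2\mid\text{tree}]=O(1)$ and $\mathbb E[\gamma_v^{-1}\mid\text{tree}]=O(1)$.*

*Proof.* By Step 3, $\gamma_v=\prod_u(1+\theta_u\xi_u)$ over the proper ancestors $u$ of $v$. Here $\theta_u$ is determined by the tree and $|\theta_u|\le3\epsilon(q_u)\le1/2$. Over the large ancestors,
$$\sum_u|\theta_u|\le3\epsilon_0\sum_{k\ge0}(2/3)^{k/2}<3.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the first claim follows.

The medium ancestors contribute $O(H\epsilon_0^2)=O(1)$ to $\sum_u\theta_u^2$, so this sum is $O(1)$. By the symmetry of $\xi$,
$$\mathbb E(1+\theta\xi)^2\le1+\theta^2,\qquad \mathbb E(1+\theta\xi)^{-1}=\mathbb E(1-\theta^2\xi^2)^{-1}\le1+2\theta^2.$$
Multiplying over the ancestors proves the second claim. ∎

### A.2. Proof of Part (a)

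Fix the tree and a frame $j$, and let $X=\sum_{j'<j}b_{j'}$. For a node $v$ containing $j$, let
$$Y_v=(\text{mass to the left of }v)+b_v\cdot\frac{\#\{\text{frames of }v\text{ before }j\}}{q_v}.$$
At the root, $Y_v=\eta(j-1)$. Passing from $v$ to its child containing $j$ changes $Y$ by $\omega_vb_v\epsilon(q_v)\xi_v$ with $\omega_v\in[0,1]$. Indeed, if $t$ frames of $v$ precede $j$, then $\omega_v=t/a$ for the left child and $\omega_v=(q_v-t)/(q_v-a)$ for the right child.

These increments are martingale differences. Stop at the first small node $v^*$. By Lemma 1 and (1), each of the $O(K)$ large nodes contributes variance $O(s^2K)$. The medium nodes contribute a geometric series with sum $O(s^2)$. Moreover $|X-Y_{v^*}|\le b_{v^*}\le\gamma_{v^*}$, which has second moment $O(1)$. Hence $\mathbb E(X-\eta(j-1))^2=O(s^2K^2)$. Since $w(j)=j+\lfloor X\rfloor$, part (a) follows.

### A.3. Coupling One Split

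Fix a common subsequence of the clean stream $\mathbf m$ and the attacked stream $\mathbf m'$ of length at least $n-r$. Merge the two streams along it into one ordered list of *entries*. Each entry is common, deleted or added. The deleted and added entries are called *edits*, and there are at most $2r$ of them.

A *cell* is an interval of this list whose $q$ clean frames form a node of the clean tree and whose $q'$ attacked frames form a node of the attacked tree. Its *size* is $q$, and $d$ denotes its number of edits. Thus $|q-q'|\le d$. The whole list is a cell.

The two splits of a cell *agree* if both left children end at the same common entry. Cutting after that entry gives two child cells.

**Lemma 2.** *If $q\ge2$ and $d\ge1$, the splits can be coupled to agree except with probability $20d/q$.*

*Proof.* If $q'<2$, the bound exceeds 1. Otherwise let $J$ be the set of entries whose clean rank in the cell lies in $[q/3,2q/3]$, and define $J'$ in the same way for the attacked stream. The splits are uniform on $J$ and $J'$, and $|J|\ge q/4$.

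The two ranks of a common entry differ by at most $d$. So an entry of $J\setminus J'$ is either deleted or has clean rank at distance less than $2d$ from $q/3$ or $2q/3$. Hence $|J\setminus J'|\le5d$, and likewise $|J'\setminus J|\le5d$. The total variation distance is $1-|J\cap J'|/\max\{|J|,|J'|\}\le20d/q$. ∎

Let $\mathrm{Hel}(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ for laws with densities $p,p'$. It is an upper bound on the total variation distance. We use the following chain rule. Suppose two vectors are generated one coordinate at a time, and after any history possible for both, the laws of coordinate $k$ satisfy $\mathrm{Hel}^2\le x_k$. Then the joint laws satisfy $\mathrm{Hel}^2\le\sum_kx_k$. To see this, integrate the affinity $\int\sqrt{pp'}=1-\mathrm{Hel}^2/2$ one coordinate at a time, starting from the last.

The *length* of a node is $q+b$. Its *left length* is the length of its left child.

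**Lemma 3.** *Suppose the two nodes of a cell have equal lengths and agreeing splits. Then the laws of their left lengths satisfy $\mathrm{Hel}=O(\kappa)$, where*
$$\kappa=\frac d{\epsilon(q)}\Big(\frac1b+\frac1q\Big).$$

*Proof.* If $d>q/2$, then $\kappa>1$ and there is nothing to prove. Otherwise let $\Lambda=q+b=q'+b'$. The left lengths are $\Lambda a/q+\beta\xi$ and $\Lambda a'/q'+\beta'\xi'$, where $\beta=b\epsilon(q)$ and $\beta'=b'\epsilon(q')$. Note that $\kappa\beta=d\Lambda/q$.

Since $|a-a'|\le d$ and $|q-q'|\le d$, we have $|a/q-a'/q'|\le2d/q$. So the centers differ by at most $2\kappa\beta$.

The function $\epsilon(q)$ is nonincreasing and $q\epsilon(q)$ is nondecreasing, so $|\epsilon(q')/\epsilon(q)-1|\le2d/q$. With $|b-b'|\le d$, this gives $|\beta-\beta'|\le d+2\beta d/q\le2\kappa\beta$.

Rescale so that the first law has center 0 and $\beta=1$. We may assume $\kappa\le1/4$. The square root of the density of $\xi$ is bounded and Lipschitz on $\mathbb R$. Therefore the two root densities are supported in $[-2,2]$ and differ pointwise by $O(\kappa)$. ∎

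### A.4. The Coupling

**Stage 1: the trees.** Work downward from the root cell, independently for each modality.

- If a cell has $d=0$, call it *untouched* and use identical subtrees below it.
- If it has $d\ge1$ and $q\le1/\eta$, call it *abandoned* and grow the subtrees independently.
- Otherwise apply Lemma 2. If the splits agree, call the cell *split* and continue with its children. If not, call it *broken* and grow the rest of its subtrees independently.

From now on, "cell" means a cell visited in this stage. Call a cell *in step* if its two nodes have the same length and the same total length to their left. The root is in step. If a split cell is in step and its two left lengths are equal, both of its children are in step.

**Stage 2: large cells.** Condition on all the trees. Let $\mathcal V$ be the set of large split cells of all modalities. It contains the parent of each of its non-root members. Couple maximally the clean and attacked vectors of left lengths indexed by $\mathcal V$. This determines the corresponding variables $\xi$ and $\xi'$. The stage *succeeds* if the two vectors are equal.

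**Stage 3: the remaining noise.** If Stage 2 succeeds, continue downward. At each medium split cell that is in step, couple the left lengths maximally, and say that the cell *slips* if they differ. In each untouched cell that is in step, use identical noise throughout. Draw all other noise independently, including all remaining noise if Stage 2 fails.

On each side, every draw has its correct conditional law. So both marginals are those of SyncCert. Moreover, given all the trees, the clean variables $\xi_v$ are independent with their original law, so Lemma 1 applies under this conditioning.

Let $F$ be the event that Stage 2 fails or that, in some modality $i$, a cell of size greater than $s_i^2/\eta$ is broken.

### A.5. Proof of Part (b)

The cells containing a given edit form a chain with geometrically decreasing sizes. We repeatedly evaluate a sum $\sum_vd_vf(q_v)$ by summing $f$ along the chain of each of the at most $2r$ edits.

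**Probability of $F$.** For a large cell, Lemma 1 and (1) give
$$\kappa_v^2=O\Big(\frac{d_v^2}{(\eta q_v\epsilon(q_v))^2}\Big)=O\Big(\frac{d_v^2}{s^2}\Big(\frac W{q_v}+\frac1K\Big)\Big).$$
The terms $W/q_v+1/K$ sum to $O(1)$ over the large cells of a chain. Using $d_v^2\le2rd_v$, we get $\sum_v\kappa_v^2=O(r^2/s^2)$ in each modality. Order $\mathcal V$ with parents first. Equal histories then give the current cell equal lengths. By Lemma 3 and the chain rule, Stage 2 fails with probability $O((\sum_ir_i^2/s_i^2)^{1/2})$.

By Lemma 2, some cell larger than $s^2/\eta$ breaks with probability at most
$$\mathbb E\sum_{q_v>s^2/\eta}\frac{20d_v}{q_v}=O(r/s^2)=O(r^2/s^2).$$
Summing over modalities gives the stated bound on $\Pr[F]$, because we may assume $\sum_ir_i^2/s_i^2\le1$.

**Number of modifications.** The slot of a frame is the integer part of one plus the total length of the leaves before it. So the frames of an untouched cell that is in step have the same slots on both sides. Outside $F$, a common frame can therefore change its slot only if it lies in a cell of one of three kinds.

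- *Abandoned cells.* They are disjoint and each contains an edit. Their total size is at most $2r/\eta$.
- *Broken cells of size at most $s^2/\eta$.* By Lemma 2, their expected total size is at most $\mathbb E\sum_{1/\eta<q_v\le s^2/\eta}20d_v=O(rH)$.
- *Cells that slip.* By Lemma 3, a cell treated in Stage 3 slips with conditional probability $O(\kappa_v)$. By Lemma 1, the expected total size of these cells is at most
$$C\,\mathbb E\sum_{v\text{ medium}}q_v\kappa_v=\frac C{\epsilon_0}\,\mathbb E\sum_{v\text{ medium}}d_v\Big(\frac1{\eta\gamma_v}+1\Big)=O\Big(\frac{rH^{3/2}}\eta\Big).$$

A slot in which the arrays differ holds, on at least one side, an edit or a common frame that changed its slot. Thus $d_H(\mathbf z,\mathbf z')$ is at most $2r$ plus twice the number of such frames. This proves part (b). ∎

## B. Proof of Theorem 2

Here $o(1)$ denotes a quantity that tends to 0 as $\mu\to\infty$, uniformly in the other parameters. Let $H=\lfloor\frac15\log_2\mu\rfloor$. We may assume $h\le\eta^{-1}rH^{3/2}$.

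Let $\mathcal L$ consist of the $H$ smallest powers of two that are at least $\sqrt H/\eta$, and let $L_*=\max\mathcal L$. For $L\in\mathcal L$, set
$$\lambda_L=\lceil25000\,\eta L/\sqrt H\rceil,\qquad J_L=8\lambda_L.$$
For large $\mu$ we have $L_*\le\mu^{1/4}/\eta$, $\lambda_L\le\mu^{1/4}$ and $J_L\le L$. Since $n/r\ge\mu/\eta^2$, we also have $L_*=o(n/r)$.

Given a stream of distinct frames and an array, let $u(x)$ be the slot of frame $x$ minus $x$. It is undefined if frame $x$ has no slot or $x\notin[n]$. A *probe* $(L,t,\tau)$ consists of the frames $t-L-\tau$, $t$ and $t+L$. Its *second difference* is
$$S=u(t+L)-2u(t)+u(t-L-\tau).$$
The probe is *flat* if $S$ is defined and $|S|\le\lambda_L-1$. Its *value* is $S/\lambda_L$ clipped to $[-1,1]$, or $0$ if $S$ is undefined.

### B.1. Most Probes Are Flat

We use Burkholder's inequality [21]: every finite martingale $(X_k)$ satisfies, for $x>0$,
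$$\Pr\Big[\sum_k(X_{k+1}-X_k)^2>x^2\Big]\le\frac{3\max_k\mathbb E|X_k|}x.$$

**Lemma 4.** *Suppose the array is within edit distance $\eta n$ of the stream. Draw $L\in\mathcal L$, $t\in[n]$ and $\tau\in[J_L]$ uniformly. The probe is flat with probability at least $0.6-o(1)$.*

*Proof.* There is an increasing matching of frames to slots that display them, leaving at most $\eta n$ frames and $\eta n$ slots unmatched. For a matched frame $x$, let $\tilde u(x)$ be its matched slot minus $x$. Extend $\tilde u$ to $\mathbb Z$ by repeating the previous value, and by using the first value on the far left. The increments $f(x)=\tilde u(x)-\tilde u(x-1)$ satisfy $\sum_x|f(x)|\le2\eta n$.

A matched frame has $u(x)\ne\tilde u(x)$ only if it also appears in an unmatched slot. So $u=\tilde u$ at all but $2\eta n$ frames. Hence $u=\tilde u$ at all three points of the probe, except with probability $6\eta+o(1)$.

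Draw $x_0\in[n]$ uniformly and put $I_0=(x_0,x_0+2L_*]$. For $k<H$, let $I_{k+1}$ be a uniformly chosen half of $I_k$. The averages $X_k$ of $f$ over $I_k$ form a martingale with $\mathbb E|X_k|\le2\eta$. If $I_k=(t-L,t+L]$, then
$$|X_{k+1}-X_k|=\frac{|\tilde u(t+L)-2\tilde u(t)+\tilde u(t-L)|}{2L}.$$
As $k$ varies, $L$ runs through $\mathcal L$. For each $k$, the law of $t$ is within total variation $2L_*/n=o(1)$ of uniform on $[n]$.

By Burkholder's inequality, the squared increments sum to at most $(600\eta)^2$ with probability at least $0.99$. In that case at most $H/100$ increments exceed $6000\eta/\sqrt H$ in absolute value. So, except with probability $0.02+o(1)$,
$$|\tilde u(t+L)-2\tilde u(t)+\tilde u(t-L)|\le12000\,\eta L/\sqrt H\le\lambda_L/2-1.$$

Finally, for each $L$ we have $\mathbb E|\tilde u(t-L-\tau)-\tilde u(t-L)|\le2\eta J_L=16\eta\lambda_L$. This difference exceeds $\lambda_L/2$ with probability at most $32\eta$. The three failure probabilities sum to at most $0.02+38\eta+o(1)\le0.4+o(1)$. ∎

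### B.2. The Attack

Let the streams of $\mathbf M$ be independent uniform permutations of $n$ fixed symbols. For each $i$ with $r_i\ge1$, divide $[n]$ into $r_i$ consecutive *blocks* whose sizes differ by at most one. The *core* of a block omits $3L_*$ indices at each end. It has at least $\mu/(2\eta^2)$ elements.

Choose one *site* in each core, uniformly and independently. Form $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$ by moving the frames at the sites to the end of their stream, in order. Then draw $(\mathbf Z,\mathbf Z')$ from the coupling that Definition 1 provides for this pair.

Given the sites, both $\mathbf M$ and $\mathbf M'$ are uniform. Therefore $(\mathbf M,\mathbf Z)$ is independent of the sites, and so is $(\mathbf M',\mathbf Z')$.

The *probes at $p$* of scale $L$ are those with $t\in(p+L/4,p+L/2]$ and $\tau\in[J_L]$. Their frames lie at distances in $(L/4,2L]$ from $p$. For $p$ in the core of the $k$-th block of a modality, define:

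- $\Phi_L(p)$, the mean value of the probes at $p$ in $(\mathbf M,\mathbf Z)$;
- $\Psi_L(p)$, the fraction of those probes that are flat;
- $\Phi'_L(p)$, the mean value of the probes at $p-k$ in $(\mathbf M',\mathbf Z')$.

Below, $\sum_j$ runs over all $r$ sites. Consider any one of these $3H$ functions, and condition on the pair that defines it. Its sum over the sites has $r$ independent terms in $[-1,1]$. By Chebyshev's inequality, this sum is within $r\mu^{-1/3}$ of the sum of the function's core averages, except with probability $\mu^{2/3}/r\le\mu^{-1/3}$.

Since $3H\mu^{-1/3}<0.1$, there is an outcome in which all these estimates hold and $d_H(\mathbf Z,\mathbf Z')\le h$. Fix it. Call a frame *moved* if its slot, or its lack of one, differs between $\mathbf Z$ and $\mathbf Z'$. A moved frame appears on one side in a slot where the arrays differ, so at most $2h$ frames are moved.

### B.3. Counting Moved Frames

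**Flatness at the sites.** In any attacked modality, choose a uniform block, a uniform point of its core, and a uniform probe of scale $L$ at that point. The resulting $t$ is within total variation $o(1)$ of uniform on $[n]$. Lemma 4 and the Chebyshev estimates give
$$\sum_{L}\sum_j\Psi_L(j)\ge(0.6-o(1))\,rH.\tag{2}$$

**Away from the sites.** Let $p$ lie in a core with site $j$, at distance more than $3L$ from $j$ and from every moved frame. Near $p$, the attack changes all indices by one constant and changes no slot. Hence $\Phi'_L(p)=\Phi_L(p)$ if $p>j$, and $\Phi'_L(p)=\Phi_L(p-1)$ if $p<j$. Summed over all blocks, the core averages of $\Phi_L$ and $\Phi_L'$ therefore differ by
$$O\big(L(r+h)\eta^2/\mu\big)=O(rH^{3/2}\mu^{-3/4}).$$
Together with the Chebyshev estimates, this gives
$$\sum_j\big(\Phi_L(j)-\Phi'_L(j)\big)\le3r\mu^{-1/3}=o(r/\lambda_L).\tag{3}$$

**At a site.** Let $j$ be the $k$-th site of its modality, and let $(L,t,\tau)$ be a probe at $j$. Its first frame precedes $j$, so the attack lowers that index by $k-1$. Its other two frames follow $j$, so their indices drop by $k$. In $\mathbf M'$ the same three frames thus form the probe $(L,t-k,\tau-1)$.

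If none of the three is moved, then either both second differences are undefined, or
$$S'=S+k-2k+(k-1)=S-1.$$
So the value does not increase, and it drops by exactly $1/\lambda_L$ if the probe is flat. If one of the three is moved, the value increases by at most 2. Shifting the range of $\tau$ by one changes a mean value by at most $2/J_L=1/(4\lambda_L)$.

Let $\pi_L(j)$ be the fraction of probes at $j$ that contain a moved frame. We have shown that
$$\Phi_L(j)-\Phi'_L(j)\ge\frac{\Psi_L(j)-1/4}{\lambda_L}-3\pi_L(j).$$
Multiply by $\lambda_L$, sum over $j$ and $L$, and use (2) and (3):
$$3\sum_L\lambda_L\sum_j\pi_L(j)\ge(0.35-o(1))\,rH.\tag{4}$$

A given frame belongs to at most a fraction $12/L$ of the probes of scale $L$ at $j$. It belongs to none unless it lies in the block of $j$ at a distance in $(L/4,2L]$, which holds for at most three scales. Hence $\sum_LL\sum_j\pi_L(j)\le36\cdot2h$. Since $\lambda_L=O(\eta L/\sqrt H)$, the left side of (4) is $O(\eta h/\sqrt H)$. Therefore $h=\Omega(\eta^{-1}rH^{3/2})$. ∎

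## C. Proof of Theorem 3

Assume that $r_1$ is the smallest budget, and let $\rho^2=\sum_{i\ge2}r_i^2\ge\|\mathbf R\|_2^2/2$. We may assume $\sigma\le\rho\ln\nu$. Set
$$\lambda=\sigma+\rho,\qquad L_0=\frac n{\sqrt\nu}=\sqrt{\nu T}\,(h+r),\qquad L_1=\lfloor n/200\rfloor,\qquad \Gamma=\sum_{L_0<d\le L_1}\frac1d.$$
For large $\nu$ we have $\lambda\le L_0\le L_1$ and $\Gamma\ge\frac13\ln\nu$.

**The attack.** Let the streams of $\mathbf M$ be independent uniform permutations of $n$ fixed symbols. Leave modality 1 unchanged. For each $i\ge2$, independently draw a uniform integer $p_i\in(L_1,n-L_1]$ and a uniform sign $\zeta_i$.

- If $\zeta_i=1$, move the last $r_i$ frames to just after frame $p_i$.
- If $\zeta_i=-1$, move the $r_i$ frames after frame $p_i$ to the end.

Call these $r_i$ frames *transferred*. A frame with index at most $p_i$ keeps its index. Every other non-transferred frame has its index changed by $\zeta_ir_i$, and the index remains above $p_i$.

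This defines $\mathbf M'\in\mathcal S(\mathbf M,\mathbf R)$. Draw $(\mathbf Z,\mathbf Z')$ from the coupling of Definition 1. As in Appendix B, each of $(\mathbf M,\mathbf Z)$ and $(\mathbf M',\mathbf Z')$ is independent of $(p_i,\zeta_i)_{i\ge2}$.

**The statistic.** The *$i$-partner* of frame $j$ of modality 1 is the frame of modality $i$ with the same slot, if there is one. Let $y_i(j)$ be the partner's index minus $j$, clipped to $[-\lambda,\lambda]$. Let $y_i(j)=0$ if there is no partner or $j\notin[n]$. Define
$$V=\sum_{i\ge2}\zeta_ir_i\sum_{L_0<|d|\le L_1}\frac{y_i(p_i+d)}d.$$
Define $y_i'$ and $V'$ in the same way from $(\mathbf M',\mathbf Z')$, with the same $p_i$ and $\zeta_i$.

**Both statistics are small.** The partial sums of $\sum_{d\ge1}\sin(d\theta)/d$ are bounded by 2 in absolute value. So the kernel in the inner sum has Fourier transform bounded by 8. By Parseval's identity, the squares of the inner sum, over all values of $p_i$, add up to at most $64\lambda^2n$.

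There are at least $0.99n$ values of $p_i$, and the independent signs cancel the cross terms. Hence $\mathbb EV^2\le65\lambda^2\rho^2$, and the same holds for $V'$. Except with probability $0.013$,
$$|V|\le100\lambda\rho\quad\text{and}\quad|V'|\le100\lambda\rho.\tag{5}$$

**Many frames are aligned.** Let $a_i(j)$ indicate that frame $j$ of modality 1 is $\sigma$-aligned with modality $i$ in $(\mathbf M,\mathbf Z)$. Put
$$U=\sum_{i\ge2}r_i^2\sum_{L_0<d\le L_1}\frac{a_i(p_i+d)}d\le\rho^2\Gamma.$$
By Definition 3 and independence, $\mathbb E[\rho^2\Gamma-U]\le\frac{0.05}{0.99}\rho^2\Gamma$. By Markov's inequality, except with probability $0.07$,
$$U\ge\rho^2\Gamma/4.\tag{6}$$
Since $0.013+0.07<0.1$, some outcome satisfies (5), (6) and $d_H(\mathbf Z,\mathbf Z')\le h$. Fix it.

**The statistics are far apart.** Call $j$ *exceptional for $i$* if its $i$-partner is transferred, or if its $i$-partner (or lack of one) differs between $\mathbf Z$ and $\mathbf Z'$. At most $2h$ frames change their slot, and each affects the $i$-partner of at most two indices $j$. So at most $4(h+r)$ indices are exceptional for $i$.

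Let $j=p_i+d$ be non-exceptional.

- Suppose $d<-L_0$. The partner's index changes only if it exceeds $p_i$ both before and after the attack. Both differences are then clipped to $\lambda$. So $y_i'(j)=y_i(j)$.
- Suppose $d>L_0$. Clipping is monotone, so $\zeta_i(y'_i(j)-y_i(j))\ge0$. If $a_i(j)=1$, the partner's index is at least $j-\sigma>p_i$, and no clipping occurs because $\sigma+r_i\le\lambda$. In that case $\zeta_i(y'_i(j)-y_i(j))=r_i$.

Thus each non-exceptional index contributes at least as much to $V'-V$ as it does to $U$. An exceptional index falls short by at most $3\lambda r_i/L_0$. Using $\sum_{i\ge2}r_i\le\sqrt T\rho$, we obtain
$$V'-V\ge U-\frac{12\lambda(h+r)\sqrt T\rho}{L_0}=U-\frac{12\lambda\rho}{\sqrt\nu}\ge U-\lambda\rho.$$
With (5) and (6), this gives $\rho^2\Gamma/4\le201\lambda\rho$. Hence $\sigma+\rho\ge\rho\ln\nu/2412$. For large $\nu$, it follows that $\sigma=\Omega(\|\mathbf R\|_2\log\nu)$. ∎
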